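\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{\bf Local Access Cannot Replace a Core Set:\\ Planning When Only Greedy Policies Are Linearly Realizable}
\author{Claude}
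\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares policy iteration, run from a given core set of state-action pairs, plans in polynomial time whenever the policies that are \emph{greedy} for a linear function of the features have linear action-values. Yin et al.\ showed that local access to a simulator can replace the core set when \emph{all} policies have linear action-values. We prove that this replacement fails under the assumption that policy iteration actually uses. In discounted Markov decision processes (MDPs) with polynomially many actions and an arbitrarily small positive misspecification error, every local planner needs $\exp(d^{\Omega(1)})$ queries, where $d$ is the feature dimension. In finite-horizon MDPs with separate parameters for each stage, we find a computational-statistical gap. Polynomially many episodes suffice, even without a simulator. Yet no local planner runs in polynomial time, even under exact realizability, unless noisy parities on $O(\log n)$ of $n$ variables can be learned in polynomial time. Finally, under a stability condition on the optimal action-value function, we separate local from random access exponentially even when the local planner knows every feature vector in advance. The main new tool is an exact identity under which a hidden parity bias and an explicit test of the weight vector have the same value for every greedy policy.
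\end{abstract}

\section{Introduction}\label{sec:intro}

A planner that has a simulator and $d$ features should have a cost that depends on $d$ and not on the number of states. \citet{lsw20} obtained such a query bound for least-squares policy iteration (LSPI) \citep{lp03}. Their planner selects a small \emph{core set} of state-action pairs whose features cover all the others. It evaluates the current policy there by rollouts, fits a linear function, and switches to the greedy policy. Selecting and using the core set requires \emph{random access}: the list of all features and the right to query any state. \citet{yin22} removed this requirement. Their planner has only \emph{local access}, so it can query only states it has already seen, and it grows a core set as it runs. It takes polynomial time when the Q-function of every policy is nearly linear.

The two results are stated under the same assumption but use it differently. With a core set, linearity is needed only for the policies that LSPI evaluates, and these have a special form.

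\begin{definition}[Greedy policy]\label{def:greedy}
Given features $\phi$ and a vector $w\in\R^d$, the greedy policy $\pi_w$ takes, in state $s$, the first action $a$ that maximizes $\ip{\phi(s,a)}{w}$.
\end{definition}

With local access, the proof passes through virtual policies that act on the fitted values in one part of the state space and on the true values elsewhere. These policies are not greedy. Asking that all policies be realizable is restrictive: in the finite-horizon case it forces the MDP to be linear once the states where actions hardly matter are skipped \citep{wgs23}. One would hope that this is an artifact of the proof, and that local access suffices whenever LSPI with a core set does. We show that it does not. Our contributions are the following.

\begin{itemize}
\item When the Q-functions of greedy policies are linear up to an arbitrarily small error $\epsilon>0$, local planning in discounted MDPs needs $\exp(d^{\Omega(1)})$ queries (Theorem~\ref{thm:query}). With a core set, the same problems are solved in polynomial time.
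\item When these Q-functions are exactly linear and each stage has its own parameters, a polynomial-time local planner would learn $k$-sparse noisy parities on $n$ variables in time $\poly(n,2^k)$ (Theorem~\ref{thm:time}). The known algorithms take time $n^{\Omega(k)}$.
\item In the stagewise setting the obstacle is purely computational. We give an algorithm that needs polynomially many episodes and no simulator (Theorem~\ref{thm:online}). It uses a weaker assumption than the algorithm of \citet{wgs23} and has a smaller sample bound.
\item The gap between the access models is not only a matter of knowing the features. Under a stability condition on $Q^*$, it is exponential even if the local planner is handed the whole feature table (Theorem~\ref{thm:known}).
\end{itemize}

\section{Related work}\label{sec:related}

We group earlier results by access model. Table~\ref{tab} compares them with ours.

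\begin{table}[ht]
\centering
\caption{The cost of planning. ``Exponential'' means $\exp(d^{\Omega(1)})$ with polynomial horizon and polynomially many actions. $\dagger$: assuming that sparse noisy parities are hard to learn. $\ddagger$: even with all features known.}\label{tab}
\smallskip
{\small
\begin{tabular}{lccc}
\toprule
Realizability & Time with a core set & Local access: queries & Local access: time\\
\midrule
all policies & polynomial & \multicolumn{2}{c}{polynomial \citep{yin22}}\\
greedy policies, layered & polynomial & \textbf{polynomial} (Thm.~\ref{thm:online}) & \textbf{superpolynomial}$^\dagger$ (Thm.~\ref{thm:time})\\
greedy policies, $\epsilon>0$ & polynomial & \multicolumn{2}{c}{\textbf{exponential} (Thm.~\ref{thm:query})}\\
stable $Q^*$ & polynomial & \multicolumn{2}{c}{\textbf{exponential}$^\ddagger$ (Thm.~\ref{thm:known})}\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Random access}
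The positive results with a core set are due to \citet{lsw20} and \citet{du20}. Linearity of $Q^*$ alone is not enough \citep{was21}, even with polynomially many actions \citep{wsg22}. \citet{kane22,kane23} proved computational lower bounds when both $Q^*$ and $V^*$ are linear. \citet{karimi25} proved NP-hardness when a restricted class of greedy policies is realizable. Their policies are greedy for a \emph{second} feature map, so the class need not be closed under policy improvement, and their bound holds with a generative model. Here one feature map serves both purposes. Policy iteration is therefore efficient, and all the difficulty lies in reaching a core set.

\paragraph{Local access}
\citet{capi22} sharpened the guarantees of \citet{yin22}, and \citet{mfr24} studied general function classes. \citet{li21} gave an efficient planner for linear $Q^*$ with an action gap. Together with the lower bound of \citet{wang21}, this separates local from online access. The closest earlier separation from random access is implicit in \citet{wsg22}. Their lower bound holds when $Q^*$ and $V^*$ are linear on the reachable states, whereas \citet{du21} give a polynomial sample bound when both are linear on a fully known feature table. That upper bound preprocesses the whole table and is not computationally efficient. In our separations the upper bound is a polynomial-time algorithm that receives $O(d^2)$ pairs. We know of no earlier separation in which the local planner has the whole table, as it does in Theorem~\ref{thm:known}.

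\paragraph{Online access}
For finite-horizon MDPs in which all policies are realizable, \citet{wgs23} proved polynomial sample complexity. \citet{mhammedi25} gave an oracle-efficient algorithm, and \citet{ke26} gave an efficient one for deterministic dynamics. Linear Bellman completeness is the analogue of our assumption for value iteration. It is sample-efficient \citep{zanette20}, and a recent preprint gives a polynomial-time algorithm under a boundedness condition \citep{fan26}. Theorem~\ref{thm:time} indicates that closure under policy iteration has no such counterpart, even with resets. \citet{gmr24} used noisy parities to show that exploration is harder than regression in block MDPs, where the representation is unknown.

\section{Preliminaries}\label{sec:prelim}

We consider finite MDPs $(\cS,\cA,r,P,\rho,\gamma)$ with rewards in $[0,1]$, initial state $\rho$ and discount factor $\gamma$. The functions $V_\pi,Q_\pi,V^*,Q^*$ have their usual meaning. The features $\phi:\cS\times\cA\to\R^d$ satisfy $\|\phi\|_2\le1$. Actions are ordered. If we list fewer than $|\cA|$ actions at a state, the last one is repeated. The state $\bot$ is absorbing and has zero reward and zero features. We write $[n]=\{1,\dots,n\}$.

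An MDP is \emph{layered} if $\cS$ is the disjoint union of $\cS_1,\dots,\cS_H,\{\bot\}$ with $\rho\in\cS_1$, all transitions from $\cS_h$ lead to $\cS_{h+1}$ or to $\bot$, and different layers use disjoint blocks of feature coordinates. This is the standard finite-horizon model with one parameter vector per stage. For layered MDPs we also allow $\gamma=1$.

\paragraph{Linear function approximation}
Our main assumption says that the linear class is closed under policy iteration.

\begin{assumption}[Greedy realizability]\label{asm:greedy}
There are $\epsilon\in[0,1]$ and $b>0$ such that for every $w\in\R^d$ some $\theta_w$ with $\|\theta_w\|_2\le b$ satisfies $|Q_{\pi_w}(s,a)-\ip{\phi(s,a)}{\theta_w}|\le\epsilon$ for all $(s,a)$.
\end{assumption}

The second assumption is used only for Theorem~\ref{thm:known}. A layered MDP satisfies it, for example, when $Q^*$ is linear and all nonzero action gaps exceed $2\Delta$.

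\begin{assumption}[Stable $Q^*$-realizability]\label{asm:stable}
The MDP is layered, $Q^*=\ip{\phi}{\theta^*}$ with $\|\theta^*\|_2\le b$, and $\pi_w$ is optimal at every state whenever $\|\ip{\phi}{w}-Q^*\|_\infty\le\Delta$.
\end{assumption}

\paragraph{Access models}
A query $(s,a)$ returns $r(s,a)$ and a sample from $P(\cdot|s,a)$. Whenever the planner sees a state, it also sees the features of all its actions. With \emph{local access} it may query $\rho$ and any state returned earlier. With \emph{online access} it may only run episodes from $\rho$. With \emph{random access} it knows all features and may query any pair. The output is a program that selects actions from the current state and its features.

A \emph{core set} is a distribution $\omega$ on at most $d^2$ pairs such that, with $G=\E_\omega[\phi\phi^\top]$, every feature vector lies in the range of $G$ and satisfies $\phi^\top G^{\dagger}\phi\le2d$. One exists by the Kiefer--Wolfowitz theorem, and a random-access planner can compute it without any query. A planner \emph{given a core set} receives $\omega$ and may treat its states as already seen. The next proposition follows from the arguments of \citet{lsw20} and \citet{du20}, which we recall in Appendix~\ref{apx:core}.

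\begin{proposition}\label{prop:core}
Given a core set, a planner can do the following with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{asm:greedy} with $\gamma<1$, find a policy with sub-optimality at most $\kappa+6\epsilon\sqrt d/(1-\gamma)^2$ in time $\poly(d,|\cA|,\frac1{1-\gamma},\frac1\kappa,\log\frac1\delta)$.
\item[(b)] Under Assumption~\ref{asm:stable}, find an optimal policy in time $\poly(d,|\cA|,H,\frac1\Delta,\log\frac1\delta)$.
\end{itemize}
\end{proposition}

\paragraph{Sparse noisy parities}
For $U,S\subseteq[n]$, let $\chi_U(S)=1$ if $|S\cap U|$ is odd and $\chi_U(S)=-1$ otherwise. In the $(n,k,\eta)$ \emph{parity problem}, $U$ is an unknown set of size $k$. The learner draws independent pairs $(S,\ell)$, where $S$ is a uniform subset of $[n]$ and $\ell\in\{\pm1\}$ has $\E[\ell\mid S]=\eta\chi_U(S)$. It must output $U$ with probability at least $2/3$. The known algorithms take time $n^{\Omega(k)}$ for $k=O(\log n)$ \citep{valiant15}. An algorithm with running time $\poly(n,2^k,1/\eta)$ would learn $O(\log n)$-juntas and polynomial-size DNF formulas from uniform examples in polynomial time \citep{fgkp09}.

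\section{Constructions and algorithm}\label{sec:constructions}

\subsection{Building block: the search game}\label{sec:game}

We begin with a variant of the game of \citet{wsg22}, using the Taylor-polynomial potentials of \citet{kane23}. The ideas in this subsection are theirs.

Let $n\ge8$ be divisible by $4$, and let $u\in\{\pm1\}^n$ be a secret. The game has $K=n^2/2-1$ rounds of $n$ moves, so $N=Kn$ moves in all. A \emph{position} $x$ consists of the index $h$ of the next move, a round $k$, a scale $\sigma\in(0,1]$, an anchor $v\in\{\pm1\}^n$, a partial assignment $z$ of signs to $[n]$, and a flag that says whether it is frozen. The start is not frozen and has $h=k=\sigma=1$, $v=(1,\dots,1)$ and $z$ empty. Write $\dist$ for Hamming distance, and put
\[
G_k(j)=g(2kj/n^4),\qquad g(s)=1-s+s^2/2,\qquad 1\le k\le K+1 .
\]
Every move increments $h$. A frozen position has a single move, which changes nothing else. A move from any other position has three parts.
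\begin{enumerate}
\item If fewer than $n/4$ coordinates are assigned, the player picks an unassigned $i$ and sets $z_i=-v_i$. Otherwise the player gives either sign to the first unassigned coordinate.
\item If $z$ is now complete and $k<K$, then $(k,\sigma,v,z)$ becomes $(k+1,\ \sigma G_k(\dist(v,z)),\ z,\ \emptyset)$.
\item If the current anchor satisfies $\dist(v,u)<n/4$, the position becomes frozen.
\end{enumerate}
Let $z^u$ be $z$ with its unassigned coordinates copied from $u$. The \emph{potential} of a position is
\begin{equation}\label{eq:potential}
\Psi(x)=\sigma\,G_k(\dist(v,z^u))\,G_{k+1}(\dist(z^u,u)).
\end{equation}
Let $q(x,a)$ be the potential after move $a$. The $N$-th move \emph{wins} with probability $q(x,a)$.

The set of positions contains everything that parts 1 and 2 can generate from any anchor at scale $1$ at the beginning of any round, with freezing permitted at any time. This set is finite and independent of $u$, and it contains the scale-$1$ copy of each of its members. Let $\bar u=(\prod_{i\in I}u_i)_{|I|\le4}\in\{\pm1\}^D$, where $D\le n^4$ and $\bar u_\emptyset=1$.

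\begin{lemma}\label{lem:game}
The search game has the following properties.
\begin{itemize}
\item[(a)] $\frac34\sigma\le q(x,a)\le\sigma$. Also $q(x,a)=\ip{\psi(x,a)}{\bar u}$ for a vector $\psi(x,a)$ that is independent of $u$, is proportional to $\sigma$, and has norm at most $1$.
\item[(b)] If $h<N$ and move $a$ leads from $x$ to $x'$, then $q(x,a)=\max_{a'}q(x',a')$.
\item[(c)] The difference $\max_{a'}q(x,a')-q(x,a)$ is either $0$ or at least $\sigma/(2n^4)$.
\item[(d)] Let $u$ be uniform. A procedure that tries $T$ moves, each from the start or from a position returned earlier, sees a win with probability at most $Te^{-n/20}$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{apx:game}.

\subsection{The gated MDP}\label{sec:gate}

In the search game only the optimal values are known to be linear. To make every greedy policy realizable, we put a \emph{gate} in front of the reward. A greedy policy passes the gate only if its weights are almost aligned with the secret.

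Fix $\epsilon\in(0,1)$, and let $M=\lceil2N/\epsilon\rceil$ and $\Gamma=8n^2M^3$. The states are $\bot$, the gate, and the pairs $(x,\xi)$ of a position $x$ and a number $\xi\in\{1/M,2/M,\dots,1\}$. The initial state is the start position with $\xi=1$, and $\xi$ is redrawn uniformly at every step. An action at $(x,\xi)$ is a pair $(a,y)$ of a move $a$ and a bit $y$. If $y=0$ the next state is $\bot$. If $y=1$ the move is played. A win leads to the gate and a loss leads to $\bot$. We set $\gamma=1-1/(5n^3)$.

The feature space has blocks $0,1,\dots,N$ of dimension $D$, with basis vectors $e_{h,I}$, and one more basis vector $e_*$. We define $\phi=\tilde\phi/(2\Gamma)$ as follows. If $x$ has move index $h$, then
\[
\tilde\phi\big((x,\xi),(a,y)\big)\ \text{ equals }\ y\,\psi(x,a)\ \text{ in block $h$},\qquad \frac{1+y\xi}{M}\,\psi(x,a)\ \text{ in block $0$},
\]
and it is zero elsewhere. The gate has \emph{rejecting} actions with reward $0$, one for each of the vectors
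\[
\tilde\phi=\pm\Gamma\,(e_{h,I}-\bar u_I\,e_{h,\emptyset}),\qquad \tilde\phi=\pm\Gamma\,(e_{0,I}-\bar u_I\,e_*),\qquad h\in[N],\ |I|\le4 .
\]
Its last action is the \emph{accepting} action, which has reward $1$ and $\tilde\phi=e_*$. All actions at the gate lead to $\bot$, and there are no other rewards.

\subsection{The menu MDP}\label{sec:menu}

The next construction is exactly realizable. An action is a vector chosen from a finite \emph{menu} in $\R^n$. Let $e_1,\dots,e_n$ be the standard basis and let $e_0=0$. Fix a nonempty $U\subseteq[n]$ of size $k$, with indicator vector $u$ and smallest element $i_0$. For $S\subseteq[n]$ and $J\subseteq[n]\setminus U$, define
\[
Y(S)=\{e_i: i\in S\cup\{0\}\},\qquad
Z_U(J)=\{e_{i_0}\}\cup\{e_{i_0}-e_i+e_j: i\in U,\ j\in J\cup\{0\}\}.
\]
Every vector $y$ in these menus has \emph{payoff} $\ip yu\in\{0,1\}$. For $t\in[0,1]$, let $D^U_t$ be the distribution that gives $S$ probability $2^{-n}(1+t\chi_U(S))$.

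For $w\in\R^n$, write $y\succ y'$ if the tuple $(\ip wy,y)$ is lexicographically larger than $(\ip w{y'},y')$, and let $\max_w$ denote the maximum under this total order. The order is preserved by translations and positive scalings. Hence the maximum of a Minkowski sum is the sum of the maxima.

\begin{lemma}[Menu identity]\label{lem:menu}
For every $w\in\R^n$ there are $m(w),f(w)\in[0,1]$ such that, for all $t\in[0,1]$ and for $J$ a uniform subset of $[n]\setminus U$,
\[
\E_{S\sim D^U_t}\ip{\max\nolimits_wY(S)}{u}=m(w)+t\,2^{-k}f(w),\qquad
\E_J\ip{\max\nolimits_wZ_U(J)}{u}=f(w).
\]
Moreover, $m(u)=1-2^{-k}$ and $f(u)=1$.
\end{lemma}

The proof is in Appendix~\ref{apx:time}. The lemma provides two ways to pay a greedy policy a multiple of $f(w)$. A parity bias hides the payment but supports only small amounts. The menu $Z_U(J)$ supports any amount but exposes $U$.

Now let $k\ge2$ and $\eta\in(0,1]$ satisfy $\eta2^{-k}\ge n^{-1/2}$. The MDP has $n^2$ \emph{menu layers}, grouped into $n$ consecutive rounds of $n$ layers. Menu layer $h$ has its own secret $k$-set $U_h$, with indicator $u_h$. A state in this layer consists of the earlier choices $y_1,\dots,y_{h-1}$ and a menu. The actions are the vectors $y_h$ in the menu, listed in decreasing lexicographic order. The feature vector is $\frac14(1,y_1,\dots,y_h)$, placed in the block of that layer.

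Define the \emph{mass} of round $j$ by $x_j=\sum_{h\in\text{round }j}\ip{y_h}{u_h}$, with $x_0=0$. Let $\sigma_j=2^{-j}/n$ and $t_j=2^{k+j}x_{j-1}$. On entering layer $h$ of round $j$, a fresh menu is drawn as
\begin{equation}\label{eq:menu}
\begin{cases}
\sigma_jY(S)\quad\text{with }S\sim D^{U_h}_{t_j}, & \text{if }t_j\le\eta\quad(\text{\emph{quiet} menu}),\\[2pt]
\sigma_jY(S)+\frac{x_{j-1}}{n}Z_{U_h}(J)\quad\text{with }S,J\text{ uniform}, & \text{if }t_j>\eta\quad(\text{\emph{loud} menu}).
\end{cases}
\end{equation}
The initial state has one action, which leads to the first menu layer. After the last menu layer, the process moves to a goal state with probability $x_n$ and to $\bot$ otherwise. The goal has one action, which pays the only reward, equal to $1$. The initial state and the goal each have a unit feature of their own. We keep only reachable states and set $\gamma=1-1/(10n^2)$.

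\subsection{An online algorithm for layered MDPs}\label{sec:algo}

Our algorithm uses global optimism, as in \citet{jiang17} and \citet{zanette20}, and keeps a core set of \emph{batches} of episodes. Following an idea of \citet{wgs23}, it treats an observed failure of linearity as information about the true parameter. For an episode $\tau=(s_h,a_h,r_h)_{h\le H}$, put
\[
R(\tau)=\sum_{h=1}^H\gamma^{h-1}r_h,\qquad
\mu(\tau)=\sum_{h=1}^H\gamma^{h-1}\phi(s_h,a_h),\qquad
\nu(\tau,w)=\sum_{h=2}^H\gamma^{h-1}\phi(s_h,\pi_w(s_h)).
\]
Let $R_t,\mu_t,\nu_t(w)$ be their averages over the $t$-th batch. The empirical Bellman error of $w$ on that batch is
\[
E_t(w)=\ip{\mu_t-\nu_t(w)}{w}-R_t .
\]
It is continuous in $w$, because $\ip{\nu_t(w)}{w}$ is a weighted sum of maxima of linear functions. The set $\cW$ in Algorithm~\ref{alg} is therefore compact. If it becomes empty, or if the loop ends, the algorithm returns an arbitrary policy.

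\begin{algorithm}[ht]
\caption{\textsc{Core-and-Cut}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batch size $m$, radius $B$, regularizer $\lambda$, tolerance $\alpha$, integer $L$.
\STATE $\cC\leftarrow\emptyset$,\quad $\cW\leftarrow\{w:\|w\|_2\le B\}$,\quad $\beta\leftarrow3\sqrt L\alpha$.
\FOR{$t=1,\dots,2L+1$}
\STATE Choose $w_t\in\cW$ maximizing $\max_a\ip{\phi(\rho,a)}{w}$, and run $\pi_{w_t}$ for $m$ episodes.
\STATE \textbf{if} $E_t(w_t)\le15L\alpha$ \textbf{then return} $\pi_{w_t}$.
\STATE $\Sigma\leftarrow\lambda I+\sum_{i\in\cC}\mu_i\mu_i^\top$.
\IF{$\mu_t^\top\Sigma^{-1}\mu_t>1$}
\STATE $\cC\leftarrow\cC\cup\{t\}$,\quad $\cW\leftarrow\{w\in\cW:|E_t(w)|\le\alpha\}$. \hfill // \emph{core step}
\ELSE
\STATE $c_i\leftarrow\mu_i^\top\Sigma^{-1}\mu_t$ for $i\in\cC$,\quad $g_t\leftarrow\nu_t(w_t)-\sum_{i\in\cC}c_i\nu_i(w_t)$,\quad $y_t\leftarrow R_t-\sum_{i\in\cC}c_iR_i$.
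\STATE $\cW\leftarrow\{w\in\cW:|y_t+\ip{g_t}{w}|\le\beta\}$. \hfill // \emph{cut step}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:guarantee}

\begin{theorem}[Query lower bound]\label{thm:query}
Let $n\ge8$ be divisible by $4$, and let $\epsilon\in(0,1)$. The gated MDPs have $d\le n^7$, $|\cA|\le2d$, $(1-\gamma)^{-1}=5n^3$ and $V^*(\rho)\ge2/3$. They satisfy Assumption~\ref{asm:greedy} with error $\epsilon$ and $b=16n^{15}\epsilon^{-3}$. For every local-access planner that makes at most $T$ queries, there is a secret $u$ for which its output $\hat\pi$ satisfies
\[
\E\,V_{\hat\pi}(\rho)\le(T+n^3)\,e^{-n/20}.
\]
\end{theorem}

For $\epsilon=n^{-10}$, all parameters are polynomial in $n$. Proposition~\ref{prop:core}(a) then reaches sub-optimality $O(n^{-1/2})$ in polynomial time, while a local planner needs $e^{\Omega(n)}$ queries to reach sub-optimality $1/2$.

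\begin{theorem}[Computational lower bound]\label{thm:time}
Suppose that a local-access planner has the following guarantee on every layered MDP that satisfies Assumption~\ref{asm:greedy} with $\epsilon=0$. With probability at least $2/3$ it outputs $\hat\pi$ with $V^*(\rho)-V_{\hat\pi}(\rho)\le1/8$, and both the planner and $\hat\pi$ run in time polynomial in $d$, $H$, $|\cA|$, $b$, $(1-\gamma)^{-1}$ and the bit length of a state and its features. Then the $(n,k,\eta)$ parity problem can be solved in time $\poly(n,2^k,1/\eta)$.
\end{theorem}

\begin{theorem}[Sample upper bound]\label{thm:online}
Let a layered MDP satisfy Assumption~\ref{asm:greedy}, and let $\zeta,\delta\in(0,1)$. Put $B=b\sqrt H$, $\lambda=\zeta^2/B^2$, $\alpha=\zeta+2H\epsilon$, $L_0=4d\log(2+2H/\lambda)$ and
\[
L=\big\lceil4d\log(2+8HL_0/\lambda)\big\rceil,\qquad
m=\big\lceil CH^4\zeta^{-2}\big(d\log(2dH|\cA|)+\log(L/\delta)\big)\big\rceil,
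\]
where $C$ is a large absolute constant. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a policy with sub-optimality at most $18L\alpha$. In particular, sub-optimality $\kappa+\tilde O(dH\epsilon)$ is attained with $\tilde O(d^4H^4/\kappa^2)$ online episodes, where $\tilde O$ hides logarithms of $d,H,|\cA|,b,1/\kappa,1/\delta$.
\end{theorem}

With $d_0$ features per stage we have $d=Hd_0$, so the bound is $\tilde O(d_0^4H^9/\kappa^2)$ steps. \citet{wgs23} obtain $\tilde O(d_0^7H^{11}/\kappa^2)$ steps when all policies are realizable.

\begin{theorem}[Separation with known features]\label{thm:known}
Let $n\ge8$ be divisible by $4$. There is a family of MDPs with a common state space and feature map, with $d\le n^7$, $H\le n^3$, $|\cA|=n$ and $V^*(\rho)\ge3/4$, that satisfies Assumption~\ref{asm:stable} with $b=\sqrt d$ and $\Delta=1/(5n^4)$. Every local-access planner that makes at most $T$ queries has $\E\,V_{\hat\pi}(\rho)\le(T+n^3)e^{-n/20}$ on some member, even if it knows all the features.
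\end{theorem}

The proofs are in Appendices~\ref{apx:query}--\ref{apx:known}.

\paragraph{Scope of the lower bounds}
Theorem~\ref{thm:query} needs $\epsilon>0$, and its $b$ grows with $1/\epsilon$. It excludes any guarantee of the form proved by \citet{yin22}, whose cost and sub-optimality depend on $b$ only logarithmically. It does not settle the query complexity of exactly realizable MDPs that are not layered. It is consistent with Theorem~\ref{thm:online} because block $0$ of the gated MDP is shared by all stages. Theorem~\ref{thm:time} has $\epsilon=0$ and $b=4\sqrt d$. It is conditional, and the hardness it can give is at most quasi-polynomial.

\paragraph{Proof sketch}
We describe the three main ideas.

\paragraph{Step 1: Gating}
A greedy policy that is rejected at the gate has Q-value zero at every other state, which is trivially linear. An accepted policy has weights close to $c_h\bar u$ in block $h$ and close to $\bar u$ in block $0$. The gate cannot control the sign of $c_h$. The bit $y$ absorbs a negative sign, and the small features in block $0$ then select a nearly optimal move for every $c_h$. The random number $\xi$ makes the probability of continuing essentially the same at all positions. Thus the Q-function is nearly a stagewise multiple of $q$.

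\paragraph{Step 2: Hidden mass}
By Lemma~\ref{lem:menu}, quiet and loud menus give every greedy policy the same affine recursion for the expected mass. A policy that knows the secrets preserves its mass and wins with constant probability. Under quiet menus the scale halves in every round, so the reward is exponentially unlikely. To see a loud menu, the planner must hit the secret set in many layers of one round. A hybrid argument turns this ability into a parity learner.

\paragraph{Step 3: Cuts}
Suppose that an optimistic $w_t$ has a large Bellman error although $\mu_t$ is a combination of core batches. The policy that follows $\pi_{w_t}$ for one step and a fixed near-optimal greedy policy afterwards is itself greedy, so its Q-function is linear. This gives a linear equation that the true parameter satisfies and $w_t$ violates. Only $\tilde O(d)$ such equations can be found.

\section{Conclusion}

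Closure under policy iteration makes planning easy from a core set, but it does not let a local planner find one. With parameters shared across stages and any positive misspecification, the obstacle is statistical. With stagewise parameters it is computational. Some assumption beyond the realizability of greedy policies, such as the one made by \citet{yin22}, is therefore needed. Two questions remain open: the query complexity under Assumption~\ref{asm:greedy} with $\epsilon=0$ in general discounted MDPs, and the computational complexity with a constant number of actions.

{\small
\begin{thebibliography}{99}
\bibitem[Bertsekas and Tsitsiklis(1996)]{bt96} D.~Bertsekas and J.~Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem[Du et~al.(2020)]{du20} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
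\bibitem[Du et~al.(2021)]{du21} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. In \emph{ICML}, 2021.
\bibitem[Fan(2026)]{fan26} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[Feldman et~al.(2009)]{fgkp09} V.~Feldman, P.~Gopalan, S.~Khot, and A.~Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 39(2), 2009.
\bibitem[Golowich et~al.(2024)]{gmr24} N.~Golowich, A.~Moitra, and D.~Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. In \emph{FOCS}, 2024.
\bibitem[Jiang et~al.(2017)]{jiang17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.
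\bibitem[Kane et~al.(2022)]{kane22} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gap in reinforcement learning. In \emph{COLT}, 2022.
\bibitem[Kane et~al.(2023)]{kane23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, Cs.~Szepesv\'ari, and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
\bibitem[Karimi and Tan(2025)]{karimi25} S.~Karimi and X.~Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888, 2025.
\bibitem[Ke et~al.(2026)]{ke26} Y.~Ke, Z.~Zhang, and R.~Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
\bibitem[Lagoudakis and Parr(2003)]{lp03} M.~Lagoudakis and R.~Parr. Least-squares policy iteration. \emph{Journal of Machine Learning Research}, 4, 2003.
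\bibitem[Lattimore et~al.(2020)]{lsw20} T.~Lattimore, Cs.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.
\bibitem[Li et~al.(2021)]{li21} G.~Li, Y.~Chen, Y.~Chi, Y.~Gu, and Y.~Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. In \emph{NeurIPS}, 2021.
\bibitem[Li et~al.(2001)]{lls01} Y.~Li, P.~Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62(3), 2001.
\bibitem[Mhammedi(2025)]{mhammedi25} Z.~Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. In \emph{COLT}, 2025.
\bibitem[Mhammedi et~al.(2024)]{mfr24} Z.~Mhammedi, D.~Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. In \emph{NeurIPS}, 2024.
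\bibitem[Russo and Van~Roy(2013)]{rvr13} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.
\bibitem[Valiant(2015)]{valiant15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62(2), 2015.
\bibitem[Wang et~al.(2021)]{wang21} Y.~Wang, R.~Wang, and S.~Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In \emph{NeurIPS}, 2021.
\bibitem[Weisz et~al.(2021)]{was21} G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.
\bibitem[Weisz et~al.(2022a)]{wsg22} G.~Weisz, Cs.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In \emph{ALT}, 2022.
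\bibitem[Weisz et~al.(2022b)]{capi22} G.~Weisz, A.~Gy\"orgy, T.~Kozuno, and Cs.~Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. In \emph{NeurIPS}, 2022.
\bibitem[Weisz et~al.(2023)]{wgs23} G.~Weisz, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In \emph{NeurIPS}, 2023.
\bibitem[Yin et~al.(2022)]{yin22} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and Cs.~Szepesv\'ari. Efficient local planning with linear function approximation. In \emph{ALT}, 2022. arXiv:2108.05533.
\bibitem[Zanette et~al.(2020)]{zanette20} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. In \emph{ICML}, 2020.
\end{thebibliography}}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:core}}\label{apx:core}

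We use the following bound of \citet[Section~4]{lsw20}. Suppose that $F$ is uniformly within $\epsilon$ of a linear function, and that the targets are within $\beta$ of $F$ on the support of a core set $\omega$. Then the $\omega$-weighted least-squares fit is uniformly within $\bar\epsilon=\epsilon+(\epsilon+\beta)\sqrt{2d}$ of $F$. When $F$ is the Q-function of a known policy, Hoeffding's inequality shows that polynomially many truncated rollouts provide such targets.

(a) Start LSPI from the greedy policy of $w=0$. Every iterate $\pi^j$ is greedy, so every fit is within $\bar\epsilon$ of $Q_{\pi^j}$. We repeat the standard argument \citep{bt96}. Let $V_j=V_{\pi^j}$, and let $\mathcal T$ and $\mathcal T_{j+1}$ be the optimal Bellman operator and that of $\pi^{j+1}$. Then $\mathcal T_{j+1}V_j\ge\mathcal TV_j-2\bar\epsilon\ge V_j-2\bar\epsilon$, so $V_{j+1}\ge V_j-2\bar\epsilon/(1-\gamma)$. Applying $\mathcal T_{j+1}$ gives $V_{j+1}\ge\mathcal TV_j-2\bar\epsilon/(1-\gamma)$. Hence
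\[
\|V^*-V_j\|_\infty\le\frac{\gamma^j}{1-\gamma}+\frac{2\bar\epsilon}{(1-\gamma)^2}.
\]
Since $1+\sqrt{2d}\le3\sqrt d$, polynomially large $j$ and $1/\beta$ suffice.

(b) Work backwards through the layers. The matrix $G$ is block diagonal, so each layer is fitted separately. If the policy is optimal after layer $h$, then rollouts estimate $Q^*$ on layer $h$, and $\beta=\Delta/\sqrt{2d}$ gives a fit within $\Delta$ there. Complete this fit by $\theta^*$ in the other blocks. Assumption~\ref{asm:stable} shows that its greedy actions on layer $h$ are optimal. \qed

\section{Proof of Lemma~\ref{lem:game}}\label{apx:game}

Since $g\ge1/2$, we have $-g'(s)/g(s)=1-s^2/(2g(s))\in[1-s^2,1]$. For real $j\in[0,n]$ and $k\le n^2/2$, the argument $s=2kj/n^4$ is at most $1/n$, so $2ks^2\le1$. Therefore
\begin{equation}\label{eq:slope}
1-\frac1n\le G_k(j)\le G_k(0)=1,\qquad \frac{2k-1}{n^4}\le-\frac{d}{dj}\log G_k(j)\le\frac{2k}{n^4}.
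\end{equation}
Part 2 of a move does not change $\Psi$: in terms of the old variables, the potential is $\sigma G_k(\dist(v,z))G_{k+1}(\dist(z,u))$ both before and after it. Part 3 does not change $\Psi$ either. So $q(x,a)$ is given by \eqref{eq:potential} evaluated after part 1, or at $x$ itself if $x$ is frozen.

(a) The bounds follow from \eqref{eq:slope} and $(1-1/n)^2\ge3/4$. Both distances in \eqref{eq:potential} are affine in $u$. Hence $q(x,a)$ is $\sigma$ times a polynomial in $u$ of degree at most $4$ with values in $[0,1]$ on the cube. Let $\psi(x,a)$ be the vector of Fourier coefficients of $q(x,a)$ as a function of $u$. Parseval's identity gives $\|\psi(x,a)\|_2\le1$.

(b) Call a move from an unfrozen position \emph{correct} if it sets $z_i=u_i$. A correct move changes neither $z^u$ nor $\Psi$. An incorrect move increases $\dist(z^u,u)$ by one and changes $\dist(v,z^u)$ by one. By \eqref{eq:slope}, it multiplies $\Psi$ by at most
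\begin{equation}\label{eq:wrong}
e^{-(2k+1)/n^4}\,e^{2k/n^4}=e^{-1/n^4}.
\end{equation}
If $x'$ is frozen, its only move preserves $\Psi$. If it is not, then its anchor differs from $u$ in at least $n/4$ coordinates. While fewer than $n/4$ coordinates are assigned, one of these is unassigned, and choosing it is correct. Later in the round both signs are available. In all cases $\max_{a'}q(x',a')=\Psi(x')=q(x,a)$.

(c) A frozen position has one move. If an unfrozen position has a correct move, \eqref{eq:wrong} shows that every incorrect move loses at least $(1-e^{-1/n^4})\frac34\sigma\ge\sigma/(2n^4)$. If it has none, then every move sets $z_i=-v_i$ at a coordinate with $v_i=u_i$. Each such move increases both distances by one, so all moves have the same value.

(d) Run the procedure with the same random bits against a null game that never freezes and is never won. This run is independent of $u$. Couple it with the real run until their answers first differ. If a move has index $h<N$, the answers differ only when the resulting anchor is at distance less than $n/4$ from $u$. For each move of the null run, this has probability at most $e^{-n/8}$ by Hoeffding's inequality. If a move has index $N$, then all $K$ rounds of its history flipped at least $n/4$ coordinates. By \eqref{eq:slope}, it wins with probability at most
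\[
\prod_{k=1}^KG_k(n/4)\le\exp\Big(-\sum_{k=1}^K\frac{2k-1}{4n^3}\Big)=e^{-K^2/(4n^3)}\le e^{-n/20}.
\]
A union bound over the $T$ moves completes the proof. \qed

\section{Proof of Theorem~\ref{thm:query}}\label{apx:query}

We have $d=(N+1)D+1\le n^7$, $|\cA|\le2d$ and $\|\tilde\phi\|_2\le2\Gamma$. By Lemma~\ref{lem:game}(a,b), maximizing $q$ with $y=1$ and then accepting has value at least $\frac34\gamma^N\ge\frac34\cdot\frac9{10}>\frac23$.

\subsection{Realizability}

Fix $w$. We will find $\beta_1,\dots,\beta_N\in[0,1]$ such that, at every position $x$ with move index $h$,
\begin{equation}\label{eq:approx}
\big|Q_{\pi_w}\big((x,\xi),(a,y)\big)-\beta_h\,y\,q(x,a)\big|\le2(N-h)/M .
\end{equation}
This suffices, for the following reason. Let $\tilde\theta$ equal $\bar u$ in block $0$, $\beta_h\bar u$ in block $h$, and $1$ in coordinate $*$. Then $\ip{\tilde\phi}{\tilde\theta}$ is $0$ on rejecting actions and $1$ on the accepting action, and these are the exact Q-values. At $(x,\xi)$ it equals $\beta_hyq+(1+y\xi)q/M$, which is within $2N/M\le\epsilon$ of $Q_{\pi_w}$. We may thus take $\theta_w=2\Gamma\tilde\theta$. Since $M\le n^3/\epsilon$, its norm is at most $2\Gamma\sqrt d\le16n^{15}\epsilon^{-3}$.

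If $\pi_w$ rejects at the gate, then \eqref{eq:approx} holds with all $\beta_h=0$. Suppose that it accepts. The accepting action is last, so its score $w_*$ strictly exceeds every rejecting score. These scores come in opposite pairs, so $w_*>0$. Rescale $w$ to have $w_*=1$, which does not change $\pi_w$. Write $w_h$ for block $h$ and put $c_h=w_{h,\emptyset}$. The comparisons at the gate give
\[
\|w_h-c_h\bar u\|_2\le\sqrt D/\Gamma\quad(h\in[N]),\qquad\|w_0-\bar u\|_2\le\sqrt D/\Gamma .
\]
Hence the score $\ip{\tilde\phi}{w}$ of $(a,y)$ at $(x,\xi)$ is within $2\sqrt D/\Gamma\le1/(4M^3)$ of $q(x,a)\,\ell(y)$, where
\[
\ell(0)=\frac1M,\qquad\ell(1)=\frac1M+c_h+\frac\xi M .
\]
Let $y^*=\ind{c_h+\xi/M>0}$ and $p_h=\E_\xi[y^*]$. Neither depends on $x$. The possible values of $c_h+\xi/M$ are $1/M^2$ apart, so $|c_h+\xi/M|\ge1/(2M^2)$ for all but at most one $\xi$. For those $\xi$,
\[
\ell(y^*)\ge\frac1M,\qquad\ell(y^*)-\max\{\ell(1-y^*),0\}\ge\frac1{2M^2}.
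\]
Let $\bar q=\max_{a'}q(x,a')$, and let $(a,y)$ be the action of $\pi_w$. Then $q(x,a)\ell(y)\ge\bar q\,\ell(y^*)-1/(2M^3)$. If $y=y^*$, this gives $\bar q-q(x,a)\le1/(2M^2)$. If $y\ne y^*$, the left side is at most $\bar q\max\{\ell(y),0\}$, which gives $\bar q\le1/M$. In both cases $|yq(x,a)-y^*\bar q|\le1/M$. The exceptional $\xi$ has probability $1/M$ and error at most $1$. Therefore
\begin{equation}\label{eq:onestep}
\big|\E_\xi[\,y\,q(x,a)\,]-p_h\,\bar q\,\big|\le2/M .
\end{equation}
Set $\beta_N=\gamma$ and $\beta_h=\gamma p_{h+1}\beta_{h+1}$. The left side of \eqref{eq:approx} vanishes when $h=N$ or $y=0$. For $h<N$ and $y=1$, the Q-value is $\gamma\E_{\xi'}V_{\pi_w}(x',\xi')$, where $x'$ is the next position. So \eqref{eq:approx} follows by backward induction from \eqref{eq:onestep} at $x'$ and Lemma~\ref{lem:game}(b).

\subsection{The lower bound}

Run the planner, and then follow its output from $\rho$ for $N$ steps. This uses at most $T+N$ local queries and reaches the gate with probability at least $\E\,V_{\hat\pi}(\rho)$. Until the gate is reached, a player of the search game can simulate the whole interaction, because $\psi$ is independent of $u$ and the player can draw $\xi$ itself. For uniform $u$, Lemma~\ref{lem:game}(d) bounds the probability by $(T+N)e^{-n/20}$. Hence the bound holds for some $u$. \qed

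\section{Proof of Theorem~\ref{thm:time}}\label{apx:time}

\subsection{Proof of Lemma~\ref{lem:menu}}

Let $e_{i^*}$ be the $\succ$-smallest element of $\{e_i:i\in U\}$, and let $A=\{j\in[n]\setminus U:e_j\succ e_{i^*}\}$.

In $Z_U(J)$, only $e_{i_0}$ has payoff $1$. By translation invariance, it is the maximum exactly when $e_i\succ e_j$ for all $i\in U$ and $j\in J\cup\{0\}$. This says that $e_{i^*}\succ0$ and $J\cap A=\emptyset$. So the second expectation equals
\[
f(w):=\ind{e_{i^*}\succ0}\,2^{-|A|}.
\]
The first expectation is affine in $t$. Let $m(w)$ be its value at $t=0$. With $S$ uniform, its slope is
\[
\sum_{i\in U}\E\big[\chi_U(S)\,\ind{\max\nolimits_wY(S)=e_i}\big].
\]
For $i\ne i^*$, toggling the membership of $i^*$ in $S$ preserves the event and reverses the sign of $\chi_U(S)$. These terms vanish. For $i=i^*$, the event says that $e_{i^*}\succ0$, $S\cap U=\{i^*\}$ and $S\cap A=\emptyset$. It has probability $2^{-k}f(w)$, and $\chi_U(S)=1$ on it. This proves the identity.

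For $w=u$ we have $e_{i^*}\succ0$ and $A=\emptyset$, so $f(u)=1$. The maximum of $Y(S)$ then has payoff $1$ exactly when $S$ meets $U$, so $m(u)=1-2^{-k}$. \qed

\subsection{The menu MDP is exactly realizable}

The conditions on $k$ and $\eta$ give $n\ge16$ and $k\le\frac12\log_2n$. By induction, every action in round $j$ has payoff in $[0,\sigma_j+x_{j-1}/n]$. Hence $0\le x_j\le x_{j-1}+2^{-j}$ and $x_j<1$, so all transition probabilities are valid. Also $\|y_h\|_2\le\sigma_j+\sqrt3/n<3/n$, so $\|\phi\|_2\le\sqrt{10}/4<1$. We have $H=n^2+2$, $d\le n^5$ and $|\cA|\le n^3$. States have polynomial bit length, and the features are read directly from the state and the action.

Fix a greedy policy. In menu layer $h$, the features of different actions differ only in $y_h$. The policy therefore picks the $\max_{w^h}$ of the menu, where $w^h\in\R^n$ is the part of its weight vector that multiplies $y_h$ in that layer. Let $m_h,f_h$ be the numbers that Lemma~\ref{lem:menu} assigns to $U_h$ and $w^h$. Since $\sigma_jt_j2^{-k}=x_{j-1}/n$, \emph{both} cases of \eqref{eq:menu} give
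\begin{equation}\label{eq:recursion}
\E\big[\ip{y_h}{u_h}\mid y_1,\dots,y_{h-1}\big]=\sigma_jm_h+\frac{f_h}{n}\,x_{j-1}.
\end{equation}
Consider a state-action pair in layer $h$ of round $j$. By \eqref{eq:recursion}, the conditional mean of $x_j$ is
\[
\sum_{l\le h}\ip{y_l}{u_l}+\sum_{l>h}\Big(\sigma_jm_l+\frac{f_l}{n}\,x_{j-1}\Big),
\]
where both sums range over the layers of round $j$. For each later round $j'$, the mean of $x_{j'}$ given the preceding rounds is $\alpha_{j'}+\beta_{j'}x_{j'-1}$, with constants $\alpha_{j'}\in[0,2^{-j'}]$ and $\beta_{j'}\in[0,1]$. The Q-value is a fixed power of $\gamma$ times the conditional mean of $x_n$. It is thus an affine function of $(y_1,\dots,y_h)$ with all coefficients in $[0,1]$. The initial state and the goal have their own coordinates. Hence Assumption~\ref{asm:greedy} holds with $\epsilon=0$ and $b=4\sqrt d$.

Taking $w^h=u_h$ in \eqref{eq:recursion} gives $\E\,x_n=(1-2^{-k})(1-2^{-n})$. Since $\gamma^{n^2+1}\ge7/8$, we get $V^*(\rho)\ge1/2$.

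\subsection{A hybrid argument}

Consider an instance of the parity problem. The case $k=1$ is solved by estimating correlations, so let $k\ge2$. By appending independent uniform coordinates, we may assume that $n\ge4^k/\eta^2$ and that $n$ exceeds any given constant. It then suffices to run in time $\poly(n)$.

Draw the secrets $U_h$ independently and uniformly. Run the planner on the menu MDP, and then run its output for one episode. We pad this procedure so that it makes exactly $T=\poly(n)$ queries. In the modified environments below, we enforce its time bound and ignore illegal queries. In the real MDP it sees the goal with probability at least $\E\,V_{\hat\pi}(\rho)\ge\frac23\cdot\frac38=\frac14$.

For $h=0,\dots,n^2$, define an environment $\cE_h$ in which the goal is never reached and every menu in round $j$ has the form $\sigma_jY(S)$. In menu layers $l\le h$, the set $S$ is drawn from $D^{U_l}_{\min\{t_j,\eta\}}$. In layers $l>h$ it is uniform.

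In these environments every choice has the form $y_l=\sigma_je_{i_l}$. Call layer $l$ a \emph{hit} if $i_l\in U_l$. Call a query \emph{heavy} if its history, including its action, has more than $\sqrt n/2$ hits in some round. Let $p_h$ be the probability, in $\cE_h$, that a uniformly chosen one of the $T$ queries is heavy.

Suppose that a query has only quiet menus in its history and is not heavy. If it leads to a menu in round $j$, then $x_{j-1}\le\sigma_{j-1}\sqrt n/2$, so $t_j\le2^k/\sqrt n\le\eta$ and the real menu is quiet. If it is made in the last menu layer, it reaches the goal with probability $x_n\le2^{-n}$. We can therefore couple the real MDP with $\cE_{n^2}$ until a query is heavy or the goal is seen. This gives
\[
\tfrac14\le Tp_{n^2}+T2^{-n}.
\]
In $\cE_0$ the interaction is independent of the secrets. The layers of a given history are then hits independently, each with probability at most $k/n$. With $r=\lceil\sqrt n/2\rceil$, we obtain $p_0\le n(ek/r)^r=n^{-\omega(1)}$. So, for large $n$, there is an $h\ge1$ with
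\begin{equation}\label{eq:hybrid}
p_h-p_{h-1}\ge\varepsilon_0:=1/(6Tn^2).
\end{equation}

\subsection{Recovering the parity}

Fix this $h$. We define a polynomial-time procedure $\mathsf B$ that has access to a \emph{source} of random subsets of $[n]$. It draws all secrets except $U_h$ and simulates $\cE_h$. Whenever layer $h$ needs a set, $\mathsf B$ uses the source with probability $\min\{t_j,\eta\}/\eta$ and a uniform set otherwise. This requires no knowledge of $U_h$, since the biases in layers up to $h$ depend only on earlier rounds and later layers have no bias. The source $D^{U_h}_\eta$ produces $\cE_h$, and the uniform source produces $\cE_{h-1}$.

At the end, $\mathsf B$ picks a uniform query and outputs $(i,g_0,g_1)$. Here $i$ is the index chosen at layer $h$ in the history of that query, and $i=0$ if the history does not contain layer $h$. The bits $g_1$ and $g_0$ say whether the query is heavy when layer $h$ is counted as a hit and as a miss, respectively. If $i=0$, we set $g_1=g_0$. Put $g=g_1-g_0$.

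Let $U$ be the unknown set of the parity instance. Keeping only the examples with label $+1$ gives the source $D^U_\eta$. In each run of $\mathsf B$, we apply a fresh uniform permutation of $[n]$ to the source and map the output $i$ back. This makes $U_h$ uniform. Write $\E_1$ and $\E_0$ for expectations under the source $D^U_\eta$ and the uniform source. Then
\[
p_h=\E_1\big[g_0+g\,\ind{i\in U}\big],\qquad p_{h-1}=\E_0\big[g_0+gk/n\big].
\]
By \eqref{eq:hybrid}, one of the following cases holds.

\emph{Case 1: $\E_1[g(\ind{i\in U}-k/n)]\ge\varepsilon_0/2$.}
For $l\in[n]$, let $z_l=\E_1[g\,\ind{i=l}]$. Because of the random permutation, $z_l$ takes one value $z^{\rm in}$ on $U$ and one value $z^{\rm out}$ outside $U$. The left side equals $\frac{k(n-k)}n(z^{\rm in}-z^{\rm out})$, so $z^{\rm in}-z^{\rm out}\ge\varepsilon_0/(2k)$. We estimate all the $z_l$ by polynomially many runs of $\mathsf B$. With high probability, the $k$ largest estimates identify $U$.

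\emph{Case 2: $\E_1[g_0+gk/n]-\E_0[g_0+gk/n]\ge\varepsilon_0/2$.}
For $l\in[n]$, modify the source by replacing the membership of $l$ in each sample with a fair coin. The result is $D^U_\eta$ if $l\notin U$, and it is uniform if $l\in U$. We estimate the mean of $g_0+gk/n$ under each modified source. With high probability, the $k$ smallest estimates identify $U$.

The learner tries both methods for every $h$, which gives $2n^2$ candidate sets. It returns the candidate $U'$ with the largest empirical mean of $\ell\chi_{U'}(S)$ on fresh examples. The true mean is $\eta$ for $U'=U$ and $0$ otherwise. By Hoeffding's inequality, $\poly(n)$ time suffices for success with probability at least $2/3$. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{apx:online}

We use the following counting bound \citep{rvr13}. It is a rescaling of the core-set lemma of \citet{yin22} with threshold $1$.

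\begin{lemma}\label{lem:count}
Let $v_1,\dots,v_p\in\R^d$ have norm at most $X$, and suppose that $v_j^\top(\lambda I+\sum_{i<j}v_iv_i^\top)^{-1}v_j>1$ for every $j$. Then $p\le4d\log(2+2X^2/\lambda)$.
\end{lemma}

\subsection{A reference parameter}

In this subsection $w_h$ denotes block $h$ of $w$. On layer $h$, the policy $\pi_w$ depends only on $w_h$, and $Q_{\pi_w}$ depends only on the later blocks $w_{>h}$. By Assumption~\ref{asm:greedy}, we can fix a vector $\Theta_h(w_{>h})$ of norm at most $b$ that represents $Q_{\pi_w}$ on layer $h$ within $\epsilon$. Define $\theta^\circ$ backwards, and then $\vartheta(w)$, by
\[
\theta^\circ_h=\Theta_h(\theta^\circ_{>h}),\qquad\vartheta(w)_h=\Theta_h(w_{h+1},\theta^\circ_{>h+1}).
\]
For $h=H$, the map $\Theta_H$ has no arguments. Both vectors have norm at most $B$, and $\vartheta(\theta^\circ)=\theta^\circ$.

Let $\pi^\circ=\pi_{\theta^\circ}$. Then $\|\ip\phi{\theta^\circ}-Q_{\pi^\circ}\|_\infty\le\epsilon$, so $\max_aQ_{\pi^\circ}(s,a)-V_{\pi^\circ}(s)\le2\epsilon$ for all $s$. Summing along a trajectory of an optimal policy gives $V^*(\rho)-V_{\pi^\circ}(\rho)\le2H\epsilon$. Hence
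\begin{equation}\label{eq:ref}
\max_a\ip{\phi(\rho,a)}{\theta^\circ}\ge V^*(\rho)-(2H+1)\epsilon .
\end{equation}
On layer $h$, the function that $\vartheta(w)$ represents within $\epsilon$ is $r(s,a)+\gamma\E_{s'}Q_{\pi^\circ}(s',\pi_w(s'))$. Thus, for all $(s,a)$ and all $w$,
\begin{equation}\label{eq:deviation}
\big|r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\ip{\phi(s',\pi_w(s'))}{\theta^\circ}-\ip{\phi(s,a)}{\vartheta(w)}\big|\le2\epsilon .
\end{equation}

\subsection{Concentration}

Let $F_w(\tau)=R(\tau)+\ip{\nu(\tau,w)}{\theta^\circ}-\ip{\mu(\tau)}{\vartheta(w)}$. Summing \eqref{eq:deviation} over an episode shows that $|\E F_w|\le2H\epsilon$ under every policy. The functions $\ip\phi{\theta^\circ}$ and $\ip\phi{\vartheta(w)}$ are bounded in absolute value by $H+1$, so $|F_w|\le5H^2$.

On any $p$ episodes, the actions of $\pi_w$ are determined by the signs of at most $pH|\cA|^2$ linear forms in $w$. These signs have $(O(pH|\cA|^2))^d$ patterns. Within one pattern, comparing $F_w$ with $p$ thresholds amounts to taking the signs of $p$ affine functions of $\vartheta(w)\in\R^d$, which have $(O(p))^d$ patterns. So the class $\{F_w\}$ has pseudo-dimension $O(d\log(2dH|\cA|))$.

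For a $[0,1]$-valued class of pseudo-dimension $p$, the empirical means of $m$ independent samples are uniformly within $O(\sqrt{(p+\log(1/\delta'))/m})$ of the true means, with probability at least $1-\delta'$ \citep{lls01}. Apply this bound and Hoeffding's inequality to each batch, conditionally on the past. With probability at least $1-\delta$, every batch $t$ satisfies
\begin{equation}\label{eq:good}
\sup_w\big|R_t+\ip{\nu_t(w)}{\theta^\circ}-\ip{\mu_t}{\vartheta(w)}\big|\le\alpha,\qquad|R_t-V_{\pi_{w_t}}(\rho)|\le\alpha .
\end{equation}
We assume \eqref{eq:good} from now on.

\subsection{Analysis of the algorithm}

\emph{Core steps.} The layers use disjoint blocks, so $\mu_t$ and $\nu_t(w)$ have norm at most $\sqrt H$. By Lemma~\ref{lem:count}, there are at most $L_0\le L$ core steps.

In a cut step, put $z=\lambda\Sigma^{-1}\mu_t$. Then $\mu_t=\sum_{i\in\cC}c_i\mu_i+z$ and $\|c\|_2^2+\|z\|_2^2/\lambda=\mu_t^\top\Sigma^{-1}\mu_t\le1$. Consequently
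\begin{equation}\label{eq:coef}
\|c\|_1\le\sqrt{L_0},\qquad\|g_t\|_2^2\le4HL_0,\qquad|\ip zw|\le\alpha\ \text{ whenever }\|w\|_2\le B .
\end{equation}

\emph{The vector $\theta^\circ$ stays in $\cW$.} Taking $w=\theta^\circ$ in \eqref{eq:good} gives $|E_t(\theta^\circ)|\le\alpha$, so $\theta^\circ$ survives every core step. In a cut step, apply \eqref{eq:good} with $w=w_t$ to batch $t$ and to each batch $i\in\cC$, and combine the results with coefficients $1$ and $-c_i$. This gives
\[
\big|y_t+\ip{g_t}{\theta^\circ}-\ip z{\vartheta(w_t)}\big|\le(1+\sqrt L)\alpha .
\]
By \eqref{eq:coef}, $|y_t+\ip{g_t}{\theta^\circ}|\le(2+\sqrt L)\alpha\le\beta$.

\emph{Cut steps.} In a cut step, $E_t(w_t)>15L\alpha=5\sqrt L\beta$. Also $|E_i(w_t)|\le\alpha$ for $i\in\cC$, because $w_t$ was chosen from $\cW$. The definitions and \eqref{eq:coef} give
\[
-y_t-\ip{g_t}{w_t}=E_t(w_t)-\sum_{i\in\cC}c_iE_i(w_t)-\ip z{w_t}>5\sqrt L\beta-\beta .
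\]
Therefore $\ip{g_t}{\theta^\circ-w_t}>3\sqrt L\beta$. For each earlier cut step $j$, both $\theta^\circ$ and $w_t$ satisfy its constraint, so $|\ip{g_j}{\theta^\circ-w_t}|\le2\beta$. Let $\Lambda=\lambda I+\sum_jg_jg_j^\top$, with the sum over those steps. If there are at most $L$ of them, then
\[
(\theta^\circ-w_t)^\top\Lambda(\theta^\circ-w_t)\le4\zeta^2+4L\beta^2<9L\beta^2 .
\]
The Cauchy--Schwarz inequality now gives $g_t^\top\Lambda^{-1}g_t>1$. If there were $L+1$ cut steps, this would hold for each of them, which contradicts Lemma~\ref{lem:count} and \eqref{eq:coef}. So there are at most $L$ cut steps, and the algorithm returns in some round $t\le2L+1$.

\emph{The output.} Batch $t$ follows $\pi_{w_t}$, so $\mu_t-\nu_t(w_t)=\phi(\rho,\pi_{w_t}(\rho))$. Hence $E_t(w_t)=\max_a\ip{\phi(\rho,a)}{w_t}-R_t$. The stopping rule, the choice of $w_t$, \eqref{eq:ref} and \eqref{eq:good} yield
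\[
V_{\pi_{w_t}}(\rho)\ge R_t-\alpha\ge V^*(\rho)-(2H+1)\epsilon-15L\alpha-\alpha\ge V^*(\rho)-18L\alpha .
\]
The algorithm uses at most $(2L+1)m$ episodes. Choosing $\zeta$ so that $18L\zeta\le\kappa$ and $1/\zeta=\tilde O(d/\kappa)$ proves the last claim of the theorem. \qed

\section{Proof of Theorem~\ref{thm:known}}\label{apx:known}

Take the search game itself as a layered MDP with $\gamma=1$. Its states are all the positions, a goal state and $\bot$. A win leads to the goal, whose single action has reward $1$ and a unit feature of its own. A move $a$ at a position $x$ with index $h$ has feature vector $\psi(x,a)$ in block $h$. Only the transitions depend on $u$.

By Lemma~\ref{lem:game}(a,b), $Q^*=q$ on positions. Thus $Q^*$ is linear with $\theta^*=(\bar u,\dots,\bar u,1)$, and $V^*(\rho)\ge3/4$. Suppose that $\|\ip\phi w-Q^*\|_\infty\le\Delta$. Both $\phi$ and $Q^*$ are proportional to the scale, and every position has a copy at scale $1$. At scale $\sigma$, the error is therefore at most $\sigma\Delta$. Since $2\sigma\Delta<\sigma/(2n^4)$, Lemma~\ref{lem:game}(c) shows that $\pi_w$ is optimal everywhere. So Assumption~\ref{asm:stable} holds.

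The feature table is independent of $u$. Lemma~\ref{lem:game}(d) therefore applies to a planner that knows the table, followed by one run of its output. This procedure tries at most $T+N$ moves, which proves the bound. \qed

\end{document}
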